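# Approximating Arbitrary Basin Patterns in Fixed Dimension with Optimization Transfer for $l_q$ Penalizations, $0<q<1$

Claude

*Autonomous unpublished manuscript*

## Abstract

The generic iterative procedure (GIP) of Zhou and Cheng minimizes an $l_q$-penalized least squares cost through a sequence of ridge regression problems. They asked how its result depends on the initialization point when the penalization is non-convex. We show that for every $0<q<1$, with or without dampening, this dependence can approximate any prescribed pattern, and that the number of features need not grow with the pattern. Parametrize by $[0,1]$ the segment that starts at the origin and is centered at the least squares solution. For any measurable subset of $[0,1]$, there is a problem with seven features on which the GIP reaches the global minimizer from this subset and a non-global local minimizer from its complement, up to a set of arbitrarily small measure. With $2d+r+4$ features, any measurable assignment of $2^r$ local minimizers to $d$ coordinates of the initialization point is approximated in the same sense. With eight features and least squares initialization, the one-dimensional statement holds for the penalization weight on every sufficiently narrow window. The columns of the data matrix can be arbitrarily close to orthogonal, although their norms are very unequal. As a consequence, tuning either the initialization point or the weight has infinite VC dimension.

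**Keywords:** Basin of attraction, initialization, iterative re-weighted least squares, $l_q$ penalization, optimization transfer, VC dimension

## 1. Introduction

### 1.1 Initialization Matters for Non-convex Penalizations

Given a data matrix $A$ with $n$ columns, a vector $y$, a weight $\lambda>0$ and a dampening value $\delta\ge0$, consider the cost

$$C(w)=\frac12\|y-Aw\|_2^2+\frac{\lambda}{q}\sum_{i=1}^n(w_i^2+\delta)^{q/2}.\tag{1}$$

For this cost, the GIP (Zhou and Cheng, Equations (30) and (31)) is

$$w^{k+1}=\big(A^TA+\lambda Q(w^k)\big)^{-1}A^Ty,\qquad Q(w)=\operatorname{diag}\big((w_i^2+\delta)^{(q-2)/2}\big).\tag{2}$$

When $\delta=0$, the map is extended by continuity, so a zero entry stays zero.

For convex penalizations, the limit in their Theorem 1 does not depend on $w^0$. For non-convex ones, their Theorem 4 gives only stationarity. Their Section 4.3 asks which initialization points are good and whether the result varies continuously with $w^0$. In their experiments, points near the least squares solution share one limit. We study how much regularity a general theorem could guarantee.

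### 1.2 Why Fixed Dimension

Complicated basins are not surprising if the dimension may grow. In fixed dimension, there are good reasons to expect simple ones. The cost decreases at every step, so the GIP has no cycles. A square data set has only $n^2+n$ parameters. For rational $q$, the global minimizers and any fixed number of iterations are described by semi-algebraic sets whose complexity is independent of the data.

We show that the limit of the GIP has no such bound. With the dimension held fixed, suitable data make its basins approximate every measurable pattern on a segment, or on a cube of any given dimension.

### 1.3 Proposed Construction, Main Steps

The construction has two parts.

In the first part, we show that the GIP can imitate any *cascade*, a system of scalar re-weighting iterations in which each coordinate listens only to earlier ones. For $q>0$, rescaling a column changes the size of its penalization term. We use this to make the influence of later coordinates on earlier ones negligible.

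In the second part, we build a cascade that looks up an entry of an arbitrarily long table. A coordinate placed near a degenerate fixed point waits for a time that depends on its initial value, and then collapses to zero. The collapse is super-exponential, so a second coordinate can read the waiting time as an integer. Two further coordinates use this integer as the step of an arithmetic progression. An output coordinate follows the progression and is lost for good if it lands on zero. By the Chinese remainder theorem, the whole table fits in the starting value of the progression.

### 1.4 Typical Application: Tuning from Examples

One may try to choose the initialization point, or the weight $\lambda$, from a sample of training problems. Distribution-free uniform convergence for this task requires finite VC dimension. Our results show that it is infinite, even when a single scalar is tuned and the number of features is fixed.

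### 1.5 Summary of Contributions and Organization

For every $0<q<1$ and $\delta\ge0$, we prove the following.

- With $2d+r+4$ features, the limit of the GIP approximates in measure any prescribed $2^r$-valued function of $d$ coordinates of $w^0$. This holds on the box centered at the least squares solution with a corner at the origin (Theorem 1).
- With $r+7$ features and least squares initialization, the same holds for functions of $\lambda$ on a narrow window, whose width depends on the pattern (Theorem 2).
- Success in reaching the global minimizer has infinite VC dimension, with seven features for the initialization point and eight for the weight (Corollary 1).

Section 2 reviews earlier work. Section 3 derives the GIP from a cascade, and Section 4 builds the table lookup. Section 5 proves the main theorems, and Section 6 discusses their limits.

## 2. Related Work

Iteration (2) belongs to the family of re-weighted least squares methods of Gorodnitsky and Rao (1997) and Chartrand and Yin (2008). Daubechies et al. (2010) analyze a constrained version under a null space property, and Aravkin et al. (2019) give examples where that version fails. Yukawa and Amari (2013) study paths of critical points of $l_q$-penalized least squares. For the lasso, the path has at most $(3^n+1)/2$ linear segments, and this is attained (Mairal and Yu, 2012). We know of no earlier result showing that a re-weighted least squares method has basins of unbounded complexity in fixed dimension.

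Intricate basins are classical for chaotic maps (Grebogi et al., 1983). The closest results on prescribed shapes come from complex dynamics, where Julia sets approximate arbitrary Jordan curves and continua (Lindsey, 2015; Bishop and Pilgrim, 2015). There the degree of the map grows with the accuracy. Here the map is a descent method, and its form and number of parameters are fixed.

Gupta and Roughgarden (2017) introduced the learning-theoretic view of algorithm tuning, and Balcan et al. (2022) bound the pseudo-dimension of elastic net tuning in terms of the number of features. Corollary 1 rules out such a bound for the limit of the non-convex GIP. Sharma (2026) studies the separate question of the computational cost of tuning.

Several ingredients are borrowed. Steeply decreasing weights make a symmetric network act in one direction in the theory of Hopfield nets (Orponen, 1996; Šíma and Orponen, 2003). Quantizing an input and then reading a table stored in one parameter is the method of fixed-size universal networks (Yarotsky, 2021; Zhang et al., 2022), which rely on periodic activation functions. Our table uses the coprime moduli of Gödel's $\beta$-function. Lemma 4 is the usual Böttcher construction at a superattracting fixed point (Milnor, 2006). The new step is to carry out all of this inside the monotone iteration (2), which contains no periodic function.

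## 3. Theoretical Derivations: From Cascades to the GIP

### 3.1 Notations and Preliminary

Throughout, $0<q<1$ and $\delta\ge0$ are fixed, and

$$s=2-q\in(1,2),\qquad \beta=\frac{s}{s-1}.$$

Superscripts $k$ count iterations, $\odot$ is the entrywise product, and $[r]=\{1,\dots,r\}$. A *sink* is a fixed point whose Jacobian has spectral radius below one. Convergence of maps means uniform convergence on compact sets, together with first derivatives.

The function $u\mapsto(u+\delta)^{q/2}$ is concave, so (2) minimizes a strictly convex majorizer of $C$. When $\delta=0$, the minimization is over the current support. Hence $C(w^{k+1})<C(w^k)$ unless $w^{k+1}=w^k$. In particular, every global minimizer is a fixed point, and every sink is a local minimizer.

For a relative weight $\rho\in[1,2]$, define

$$g_\rho(x)=\frac{s|x|^s}{\rho+(s-1)|x|^s},\qquad \gamma_\rho=g_\rho/\beta,$$

and omit the subscript when $\rho=1$. These functions are even, $C^1$ and increasing in $|x|$, and $\gamma_\rho(x)\to1$ as $|x|\to\infty$. Direct computation gives

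$$g(0)=g'(0)=0,\qquad g(1)=g'(1)=1,\qquad g(x)\le\min(|x|,\,s|x|^s).\tag{3}$$

Also, $g(x)/x$ is strictly increasing on $(0,1]$.

**Definition 1** *A cascade is a vector $c\in\mathbb R^n$ together with a strictly lower triangular matrix $L$. Its coordinates are called units. Its map $T_\rho:x^k\mapsto x^{k+1}$ is given, in the order $i=1,\dots,n$, by*

$$x_i^{k+1}=g_\rho(x_i^k)\,u_i^{k+1},\qquad u^{k+1}=c+Lx^{k+1}.$$

*We call $u_i$ the input of unit $i$. The reference point is the solution of $\bar x=\beta(c+L\bar x)$.*

The reference point will become the least squares solution. The last $r$ units are called *outputs* and are identified with $[r]$. A cascade is *quiet* if no input depends on an output, $|c_i|\le1$ for the other units, and $c_i\ge c_0$ for the outputs. Here $c_0=1+2/q$.

To explain these conditions, let

$$\varphi_u(x)=\frac{x^2}{2}-\beta ux+\frac{\rho|x|^q}{(s-1)q},\qquad\text{so that}\qquad \varphi_u'(x)=\beta\Big(\frac{x}{g_\rho(x)}-u\Big)\quad(x>0).$$

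If $|u|\le1$, then zero is the unique minimizer of $\varphi_u$, by (3). If $u\ge c_0$, then $\varphi_u(1)<0$. In that case the unique minimizer is the larger of the two positive roots of $x=ug_\rho(x)$, and $ug_\rho'<1$ at this root.

For $S\subset[r]$, let $x^S(\rho)$ equal this root, with $u=c_i$, at each output $i\in S$, and let it vanish elsewhere. In a quiet cascade, $x^S(\rho)$ is a fixed point of $T_\rho$. The Jacobian is triangular with diagonal entries $g_\rho'(x_i)u_i\in[0,1)$, so it is a sink.

A family of *runs* is a continuous map $t\mapsto(\rho_t,x_t)$ on a compact set. It *computes* a function $F$ if, for every $t$, the $T_{\rho_t}$-orbit of $x_t$ converges to $x^{F(t)}(\rho_t)$.

Finally, we collect the properties of the data sets that we construct. Let $0<\varepsilon<1$.

**Definition 2** *A data set $(A,y)$ is $\varepsilon$-admissible at $\lambda$ if the following hold.*

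1. *$A$ is square and invertible, the cosines between distinct columns are at most $\varepsilon$ in absolute value, and $w^{LS}=A^{-1}y$ has positive entries.*
2. *The GIP has sinks $w^S$, $S\subset[r]$, and $w^{[r]}$ is the unique global minimizer of $C$.*
3. *The entries of $w^S$ at the outputs in $S$ exceed $1$. All other entries are at most $\varepsilon\min(1,\delta)$ in absolute value.*

For $\delta=0$, the support of $w^S$ is exactly $S$.

### 3.2 Persistence of Convergence

We use the following standard fact repeatedly.

**Lemma 1** *Let $C^1$ maps $T_t$ and points $x_t$ depend continuously on $t$ in a compact set. Suppose that the $T_t$-orbit of $x_t$ converges to a sink $x_t^*$ for every $t$. Let $T_{t,\nu}\to T_t$ and $x_{t,\nu}\to x_t$ uniformly in $t$. Then there is $r_0>0$ such that, for all large $\nu$ and all $t$, the $T_{t,\nu}$-orbit of $x_{t,\nu}$ converges to a sink $x^*_{t,\nu}$. It is the only fixed point of $T_{t,\nu}$ within distance $r_0$ of $x_t^*$, and $x^*_{t,\nu}\to x_t^*$ uniformly.*

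Proof: Fix $t$. In a suitable norm, $T_t$ is a contraction of a closed ball around $x_t^*$ into its interior. The orbit enters that interior after finitely many steps. Both properties persist under small changes of the map and the initial point, and the fixed point of a contraction depends continuously on the map. A finite cover of the parameter set gives uniformity. ∎

In particular, computing $F$ is preserved under uniformly small changes of $\rho_t$ and $x_t$.

### 3.3 Realizing a Cascade by Column Scaling

**Lemma 2** *Let a quiet cascade have a positive reference point $\bar x$, and suppose that the runs $(\rho_t,\vartheta_t\odot\bar x)$ compute $F$. For any $\lambda_0>0$ and $\varepsilon\in(0,1)$, there is a data set with $n$ features that is $\varepsilon$-admissible at every $\lambda\in[\lambda_0,2\lambda_0]$ and has the following property. For every $t$, the GIP with $\lambda=\rho_t\lambda_0$ and $w^0=\vartheta_t\odot w^{LS}$ converges to $w^{F(t)}$.*

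Proof: We define the data, compare the iterations, and then examine the limits.

Step 1: For small $\eta>0$, put

$$\mu_i=\eta^{\,i-n-1},\qquad M=\operatorname{diag}(\mu_i),\qquad D=M^{1/q},\qquad H=M-\beta(ML+L^TM).$$

Then $M^{-1/2}HM^{-1/2}$ has unit diagonal and equals $I+O(\sqrt\eta)$, so $H$ is positive definite. Define

$$A=\sqrt{(s-1)\lambda_0}\;H^{1/2}D^{-1},\qquad y=\sqrt{(s-1)\lambda_0}\;\beta H^{-1/2}Mc.$$

The cosines between the columns of $A$ are the entries of $M^{-1/2}HM^{-1/2}$.

Step 2: Write $w=Dx$, $\rho=\lambda/\lambda_0$, $\delta_i=\delta\mu_i^{-2/q}$ and $E=M^{-1}L^TM$. Note that $E=O(\eta)$ and $\delta_i\to0$. Multiplying the normal equations of (2) by $((s-1)\lambda_0M)^{-1}D$ gives

$$x^{k+1}=\Gamma(x^k)\big(c+(L+E)x^{k+1}\big),\qquad \Gamma(x)=\operatorname{diag}\Big(g_\rho\big(\sqrt{x_i^2+\delta_i}\,\big)\Big).\tag{4}$$

The entries of $\Gamma$ lie in $[0,\beta]$, and $L$ is strictly lower triangular. Hence $(I-\Gamma(L+E))^{-1}$ is bounded uniformly for small $\eta$, and so is the map defined by (4). Since $s>1$, the functions $(x^2+\delta_i)^{s/2}$ converge to $|x|^s$ together with their derivatives. The map (4) therefore converges to $T_\rho$. Also,

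$$D^{-1}w^{LS}=\beta\big(I-\beta(L+E)\big)^{-1}c\to\bar x.$$

Apply Lemma 1 to the given runs and to the constant orbits at all $x^S(\rho)$. This yields the sinks $w^S$ and the claimed convergence.

Step 3: If $i\in S$, the entry $x_i$ of $D^{-1}w^S$ has a positive limit, so $w_i^S\to\infty$. Any other entry tends to zero and satisfies $|x_i|\le O(1)(|x_i|^s+\delta_i^{s/2})$ by (4). Thus $|x_i|=O(\delta_i^{s/2})$, and

$$|w_i^S|=O\big(\delta^{s/2}\mu_i^{(1-s)/q}\big).$$

This proves property 3 for small $\eta$.

Step 4: Global minimizers exist and are fixed points, so they are bounded in the $x$ coordinates. As a function of $x_i$ alone, $C(Dx)$ is a constant plus a positive multiple of

$$\frac{x_i^2}{2}-\beta x_i\big(c+(L+E)x\big)_i+\frac{\rho\,(x_i^2+\delta_i)^{q/2}}{(s-1)q}.$$

Consider a limit point $(x,\rho)$ of global minimizers and relative weights as $\eta\to0$. Each $x_i$ then minimizes $\varphi_{u_i}$, where $u=c+Lx$. Quietness and induction on $i$ give $x=x^{[r]}(\rho)$. For small $\eta$, the uniqueness in Lemma 1 shows that every global minimizer equals $w^{[r]}$. ∎

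### 3.4 Pulses and the Least Squares Solution

A *pulse unit* with gain vector $\chi$ is a new unit $f$ placed before all the others. Its input is the constant $\alpha/\beta$, where $0<\alpha\le1$, and the vector $\chi f/\alpha$ is added to the inputs of the old units. The enlarged cascade is still quiet. After one step from $(f^0,x^0)$, the old units satisfy

$$x_i^1=g_\rho(x_i^0)\big(c+Lx^1+\gamma_\rho(f^0)\chi\big)_i,\tag{5}$$

which does not involve $\alpha$. Several pulse units may be added at once, and their terms in (5) add.

**Lemma 3** *Consider a quiet cascade.*

*(a) Let $(\rho_t,f_t^0,x_t^0)$ be continuous in $t$, and define $x_t^1$ by (5). If the runs $(\rho_t,x_t^1)$ compute $F$, then for small $\alpha$ the runs $(\rho_t,(f_t^0,x_t^0))$ compute $F$ in the enlarged cascade. The same holds for several pulse units.*

*(b) Let $x^\circ$ be any positive vector, and suppose that the runs $(\rho_t,\vartheta_t\odot x^\circ)$ compute $F$. There is a quiet cascade with one more unit and reference point $(\alpha,x^\circ)$ in which the runs $(\rho_t,(\vartheta'\alpha,\vartheta_t\odot x^\circ))$ compute $F$ for all $\vartheta'\in[0,2]$.*

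Proof: The variable $\tilde f=f/\alpha$ obeys $\tilde f^{k+1}=\gamma_\rho(\alpha\tilde f^k)$. As $\alpha\to0$, the enlarged map converges to $(\tilde f,x)\mapsto(0,T_\rho(x))$. For every $\alpha$, the points $(0,x^S(\rho))$ are fixed.

For (a), apply Lemma 1 from time one, when the state is $(\gamma_{\rho_t}(f_t^0),x_t^1)$.

For (b), add a pulse unit with $\chi=x^\circ/\beta-c-Lx^\circ$. The reference point is then $(\alpha,x^\circ)$. Apply Lemma 1 from time zero, when $\tilde f^0=\vartheta'$. ∎

## 4. Waiting Times, Edge Detection, and Divisibility

In this section $\rho=1$.

### 4.1 A Unit with Input One as a Timer

A unit with constant input $1$ follows $a^{k+1}=g(a^k)$. From $a^0\in(0,1)$ it decreases to zero, slowly at first if $a^0$ is close to $1$.

**Lemma 4** *There is a continuous, strictly increasing function $\tau:(0,1)\to\mathbb R$ such that $\tau(g(a))=\tau(a)-1$ and*

$$\big|\log a^k+s^{\,k-\tau(a^0)}\big|\le1\qquad(k\ge0).$$

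Proof: On $(0,1)$ we have $0<\log g(a)-s\log a<\log s$. Hence $G(a^0)=-\lim_k s^{-k}\log a^k$ exists and is continuous, and

$$G(g(a))=sG(a),\qquad |G(a)+\log a|\le\frac{\log s}{s-1}\le1.$$

Since $a^k\to0$, these relations imply $G>0$. The derivative of $s^{-k}\log a^k$ with respect to $\log a^0$ is

$$\prod_{i<k}\big(1+(s-1)(a^i)^s\big)^{-1}.$$

This product converges locally uniformly to a positive limit, because $a^i\to0$ geometrically and locally uniformly. So $G$ is strictly decreasing, and $\tau=-\log_sG$ has the required properties. ∎

### 4.2 Reading the Waiting Time as an Integer

Let $\ell,b>0$ and $Y^k=a^k/\ell$. A *detector* is a unit $v$ with input $(b+Y)/\beta$, started at $v^0=b+Y^0$. Its *signal* is the linear function $\sigma^k=(v^k-Y^k)/b$ of the two units. Thus

$$v^{k+1}=\gamma(v^k)(b+Y^{k+1}),\qquad \sigma^0=1,\qquad \sigma^{k+1}=\gamma(v^k)-\big(1-\gamma(v^k)\big)\frac{Y^{k+1}}{b}.\tag{6}$$

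**Lemma 5** *Let $X\subset(0,1)$ be a compact set on which $\tau$ takes no integer value. There is $\kappa>0$ with the following property. For all large integers $R$, put $\ell=\exp(-s^R)$ and $b=\exp(-\kappa s^R)$. Then, for $a^0\in X$ and $j=\lfloor\tau(a^0)\rfloor$, we have $v^k\to0$ and*

$$\sum_{k\ge0}\big|\sigma^k-\mathbf 1[k\le R+j+1]\big|=O(Rb),$$

*uniformly on $X$.*

Proof: By Lemma 4,

$$\log Y^k=s^R\big(1-s^{\,k-R-\tau(a^0)}\big)+O(1).$$

The set $\tau(X)$ has positive distance from the integers. For small $\kappa$ and large $R$, it follows that

$$Y^k\ge b^{-2/(s-1)}\quad(k\le R+j),\qquad\quad Y^k\le b^2\quad(k>R+j).$$

First let $k\le R+j$. Since $\gamma\ge1/2$ at large arguments, induction gives $v^k\ge Y^k/2$. Hence $1-\gamma(v^k)=O((Y^k)^{-s})$. Using $Y^{k+1}\le Y^k$, we obtain

$$|1-\sigma^{k+1}|=\big(1-\gamma(v^k)\big)\Big(1+\frac{Y^{k+1}}b\Big)=O\Big(\frac{(Y^k)^{1-s}}{b}\Big)=O(b).$$

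There are $O(R)$ such terms.

Now let $k>R+j$. Then $v^k\le2b$ and $a^k\le\ell$. By (3) and (6),

$$v^{k+1}\le v^k/2,\qquad Y^{k+1}\le Y^k/2,\qquad |\sigma^{k+1}|\le v^k+Y^{k+1}/b.$$

These terms sum to $O(b)$. ∎

### 4.3 Table Lookup with Two More Units

We will start the timers at $\pi_h(t_i)$, where $0<h<1/2$ and $\pi_h$ is either of

$$\pi_h(t)=\frac1{1+ht^{-s}},\qquad\quad \pi_h(t)=1-h(1+t).\tag{7}$$

The *core* is the following cascade with $2d+r+2$ units, listed in order. Here $i\in[d]$ and $l\in[r]$.

| Unit | Input | Initial value |
|---|---|---|
| timer $a_i$ | $1$ | $a_i^0$ |
| detector $v_i$ | $(b+a_i/\ell)/\beta$ | $b+a_i^0/\ell$ |
| counter $m$ | $1-\zeta\sum_iW_i(v_i-a_i/\ell)/b$ | $1-\zeta$ |
| ramp $z$ | $m$ | $1$ |
| output $o_l$ | $2\big((1-z)/\zeta-\Theta_l\big)$ | $1$ |

We write $x[a^0]$ for this initial state.

**Lemma 6** *Let $F:[0,1]^d\to2^{[r]}$ be measurable, let $\varepsilon\in(0,1)$, and fix one of the families (7). There are $h$, a compact set $K\subset(0,1)^d$ of measure greater than $1-\varepsilon$, and parameters of the core such that the core is quiet and the runs $(1,x[\pi_h(t_1),\dots,\pi_h(t_d)])$, $t\in K$, compute $F$.*

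Proof: We choose $h$, $K$ and the $W_i$ first, then $R$ and the $\Theta_l$, and finally $\zeta$.

Step 1 (cells): Choose compact sets $K_S\subset F^{-1}(S)\cap(0,1)^d$ of total measure greater than $1-\varepsilon/2$. They are at positive distance from each other, and their coordinates lie in a compact interval inside $(0,1)$. On that interval, uniformly in small $h$,

$$1-\pi_h(t)=O(h),\qquad h|t-t'|=O\big(|\pi_h(t)-\pi_h(t')|\big).$$

Suppose that $a<a'$ and $\lfloor\tau(a)\rfloor=\lfloor\tau(a')\rfloor$. Lemma 4 gives $a>g(a')$. Hence $a'-a<a'-g(a')=O((1-a')^2)$, by (3) and the smoothness of $g$ near $1$. It follows that two points of $\bigcup_SK_S$ with the same vector

$$j(t)=\big(\lfloor\tau(\pi_h(t_i))\rfloor\big)_{i\in[d]}$$

are at distance $O(h)$. Fix $h$ so small that $j(t)$ determines $F(t)$ on $\bigcup_SK_S$. We write $F(j)$ for this value.

The function $\tau\circ\pi_h$ is an integer at only finitely many points of the interval. Removing thin open slabs around the corresponding hyperplanes leaves a compact set $K$ of measure greater than $1-\varepsilon$. Lemma 5 now applies to all timers. From here on, implied constants are independent of $t\in K$, $R$ and $\zeta$.

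Step 2 (the table): The set $\mathcal J=j(K)$ is finite. Choose an integer $B\ge2$ such that $j\mapsto\sum_iB^{i-1}j_i$ is injective on $\mathcal J$. Let the integer $N\ge1$ bound the differences of its values, and put $W_i=N!\,B^{i-1}$.

For $j\in\mathcal J$ and large $R$, define the integers

$$\hat P^k=1+\sum_iW_i\min(k,R+j_i+1),\qquad \hat Z^k=\hat P^1+\dots+\hat P^k.$$

Let $k_0=R+1+\max_{j,i}j_i$. For $k\ge k_0$, $\hat P^k$ equals a constant $P(j)\ge2$. So $\hat Z^k$ is strictly increasing, and from time $k_0$ it is an arithmetic progression with step $P(j)$.

The numbers $P(j)$ are pairwise coprime. Indeed, a common prime factor of two of them divides their difference, which is $N!$ times a nonzero integer of size at most $N$. It therefore divides $N!$, contradicting $P(j)\equiv1\pmod{N!}$.

By the Chinese remainder theorem, for each $l\in[r]$ there is a least integer $\Theta_l>\max_j\hat Z^{k_0}(j)$ with

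$$\Theta_l\equiv\hat Z^{k_0}(j)+\mathbf 1[l\in F(j)]\pmod{P(j)}\qquad\text{for all }j\in\mathcal J.$$

Consequently,

$$\hat Z^k=\Theta_l\ \text{ for some }k\quad\Longleftrightarrow\quad l\notin F(j).\tag{8}$$

Put $k_1=1+\max_l\Theta_l$, so that $\hat Z^{k_1}\ge\Theta_l+1$ for all $l$. Since $\mathcal J$ is fixed and $P(j)=O(R)$, we have $k_1=R^{O(1)}$. In contrast, $\log(1/b)=\kappa s^R$ grows exponentially.

Step 3 (counter and ramp): Let $J^k=\sum_iW_i\sigma_i^k$, $P^k=(1-m^k)/\zeta$ and $Z^k=(1-z^k)/\zeta$. The two units obey

$$m^{k+1}=g(m^k)(1-\zeta J^{k+1}),\qquad z^{k+1}=g(z^k)\,m^{k+1}.$$

By Lemma 5, $J^k$ is bounded, tends to zero, and its negative parts sum to $O(Rb)\le1/2$. For small $\zeta$, induction with $g(m)\le m$ gives $0<m^k\le1-\zeta/2$ for all $k$. On this range $g(m)/m$ is bounded below $1$, so $m^k\to0$. Therefore $z^k$ decreases to zero, and $Z^k$ increases to $1/\zeta$.

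In the rescaled variables, $P^0=1$, $Z^0=0$ and

$$P^{k+1}=\frac{1-g(1-\zeta P^k)}{\zeta}+g(m^k)J^{k+1},\qquad Z^{k+1}=\frac{1-g(1-\zeta Z^k)}{\zeta}+g(z^k)P^{k+1}.$$

Since $g$ is Lipschitz on $[0,1]$, we have

$$Z^k\le e^{O(k)}\qquad\text{for all }k,\tag{9}$$

uniformly in $R$ and $\zeta$.

As $\zeta\to0$ with $R$ fixed, these recursions converge to $P^{k+1}=P^k+J^{k+1}$ and $Z^{k+1}=Z^k+P^{k+1}$, because $g(1)=g'(1)=1$. By Lemma 5, the limiting $Z^k$ differs from $\hat Z^k$ by $O(kRb)$. Thus, for every large $R$ and all sufficiently small $\zeta$,

$$|Z^k-\hat Z^k|\le\sqrt b\le\tfrac12\qquad(k\le k_1).\tag{10}$$

Step 4 (outputs): Output $l$ has input $u^k=2(Z^k-\Theta_l)$. This increases to $c_l=2(1/\zeta-\Theta_l)$. For small $\zeta$, the number $c_l$ is as large as we wish, and the core is quiet.

- Suppose that $l\in F(j)$. By (8), (10) and the monotonicity of $Z^k$, we have $|u^k|\ge1$ for all $k$. Hence $|o_l^k|\ge1$ for all $k$, and eventually $o_l^k\ge c_l/2$. Since $g'(x)=O(x^{-s-1})$, we have $c_lg'\le1/2$ on $[c_l/2,\infty)$. This interval contains the larger root $o^*$ of $x=c_lg(x)$. So eventually
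$$|o_l^{k+1}-o^*|\le\tfrac12|o_l^k-o^*|+\beta|u^{k+1}-c_l|,$$
and $o_l^k\to o^*$.

- Suppose that $l\notin F(j)$. By (8) and (10), there is $k_2\le k_1$ with $|o_l^{k_2}|\le2\beta\sqrt b$. By (3) and (9), for $i\ge1$,
$$\log|o_l^{k_2+i}|\le s\log|o_l^{k_2+i-1}|+O(k_1+i).$$
Dividing by $s^i$ and summing gives
$$s^{-i}\log|o_l^{k_2+i}|\le-\tfrac{\kappa}{2}s^R+O(k_1).$$
For large $R$ the right side is below $-1$, independently of $\zeta$. Hence $o_l^k\to0$.

All other units tend to zero, so the orbit converges to $x^{F(t)}(1)$. ∎

## 5. Applications to Initialization and Penalization Weights

### 5.1 Dependence on the Initialization Point

For $\theta\in[0,1]^n$, put $w(\theta)=2\theta\odot w^{LS}$. These points fill the box centered at $w^{LS}$ with a corner at the origin.

**Theorem 1** *Let $0<q<1$, $\delta\ge0$, $\lambda>0$ and $d,r\ge1$, and put $n=2d+r+4$. Let $F:[0,1]^d\to2^{[r]}$ be measurable and let $\varepsilon\in(0,1)$. There are a data set with $n$ features that is $\varepsilon$-admissible at $\lambda$, a number $\theta_0\in(0,\varepsilon/n]$, and a compact set $K\subset[\theta_0,1]^d$ of measure greater than $1-\varepsilon$, with the following property. For every $\theta\in K\times[\theta_0,1]^{n-d}$, the GIP started at $w(\theta)$ converges to $w^{F(\theta_1,\dots,\theta_d)}$.*

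Proof: Take $K$ and the core from Lemma 6, using the first family in (7). Choose $\theta_0\le\varepsilon/n$ below all coordinates of points of $K$.

Add one pulse unit. At each timer, give it the gain $1/\beta-1$. At every other unit $i$, give it the gain

$$\chi_i=\big(x[a]/\beta-c-Lx[a]\big)_i.\tag{11}$$

This does not depend on $a$. It is zero for the detectors, and the initial values and inputs of the counter, the ramp and the outputs are constants at $x[a]$.

Let $x^\circ$ equal $\Lambda_0/2$ at the timers, where $\Lambda_0^{-s}=(s-1)h$. Let it equal $\Lambda$ at all other units, including the pulse unit. Start the cascade at $2\theta\odot x^\circ$, with $\theta_1,\dots,\theta_d$ assigned to the timers.

As $\Lambda\to\infty$, the factor $\gamma(f^0)$ in (5) tends to $1$, and $g(x_i^0)\to\beta$ at every unit other than the timers. Hence, uniformly in $\theta$,

$$a_i^1\to\gamma(\theta_i\Lambda_0)=\frac{1}{1+h\theta_i^{-s}}=\pi_h(\theta_i).$$

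By (11) and induction along the cascade, the state of the core at time one tends to $x[\pi_h(\theta_1),\dots,\pi_h(\theta_d)]$. Fix $\Lambda$ so large that Lemma 1 applies. By Lemma 3(a), for small $\alpha$ the runs started at $2\theta\odot x^\circ$ compute $F$.

Lemma 3(b) adds one more unit and makes $x^\circ$ part of the reference point. The total is $2d+r+4$ units. Apply Lemma 2 with $\lambda_0=\lambda$, and renumber the features so that the timers come first. ∎

The conclusion covers a fraction greater than $1-2\varepsilon$ of the box. With $d=r=1$ there are seven features, and the theorem covers $w^0=2t\,w^{LS}$ for $t\in K$. The basin of the global minimizer along this segment can therefore approximate any measurable set. With nine features, it can approximate any measurable planar figure.

In particular, no modulus of continuity holds uniformly over the data, even away from a small exceptional set. Taking $F$ to alternate on short intervals gives, for any $\varepsilon$, a problem with seven features in which every interval of values of $t$ of length $\varepsilon$ contains both outcomes.

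### 5.2 Dependence on the Penalization Weight

**Theorem 2** *Let $0<q<1$, $\delta\ge0$, $\lambda_0>0$ and $r\ge1$. Let $F:[0,1]\to2^{[r]}$ be measurable and let $\varepsilon\in(0,1)$. There are $\omega_0\in(0,1]$ and a compact set $K\subset(0,1)$ of measure greater than $1-\varepsilon$ with the following property. For each $\omega\in(0,\omega_0]$, there is a data set with $r+7$ features, $\varepsilon$-admissible at every $\lambda\in[\lambda_0,2\lambda_0]$, such that for all $t\in K$ the GIP with $\lambda=\lambda_0(1+\omega t)$ and $w^0=w^{LS}$ converges to $w^{F(t)}$.*

Proof: Take the core from Lemma 6 with $d=1$, using the second family in (7). Put

$$a_\omega(t)=1-h\Big(1+\frac{st}{s+\omega t}\Big).$$

As $\omega\to0$, this converges uniformly to $\pi_h(t)$. By Lemma 1, the runs $(1+\omega t,\,x[a_\omega(t)])$, $t\in K$, compute $F$ for all sufficiently small $\omega$. Fix such an $\omega$.

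Add two pulse units $f$ and $f'$. The unit $f$ has the gains (11) away from the timer. Its gain $\chi_a$ at the timer is given by

$$\beta(1+\chi_a)=1-h-sh/\omega.$$

The unit $f'$ feeds only the timer, with gain $sh/\omega$. Start $f'$ at $1$ and all other units at $\Lambda$.

With $\rho=1+\omega t$ we have $\beta\gamma_\rho(1)=s/(s+\omega t)$. So, as $\Lambda\to\infty$, Equation (5) gives

$$a^1\to1-h-\frac{sh}{\omega}+\frac{sh}{\omega}\cdot\frac{s}{s+\omega t}=a_\omega(t).$$

By (11), the state of the core at time one tends to $x[a_\omega(t)]$. Apply Lemma 1, Lemma 3(a), Lemma 3(b) and Lemma 2 in turn, with all multipliers $\vartheta$ equal to one. The total is $(r+4)+2+1$ units. ∎

For $\delta=0$, the global minimizer has the same support throughout the window, while the support returned by the GIP follows $F$.

### 5.3 Infinite VC Dimension

**Corollary 1** *Let $0<q<1$, $\delta\ge0$, $\lambda_0>0$ and $N\ge1$.*

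*(a) There are $N$ data sets with seven features such that, for every subset of them, there is $t\in(0,1)$ for which the GIP with $\lambda=\lambda_0$ and $w^0=2t\,w^{LS}$ reaches the global minimizer on exactly that subset.*

*(b) There are $N$ data sets with eight features such that, for every subset of them, there is $\lambda\in[\lambda_0,2\lambda_0]$ for which the GIP with $w^0=w^{LS}$ reaches the global minimizer on exactly that subset.*

Proof: Take $d=r=1$ and $\varepsilon=2^{-N}/(2N)$. For $i\le N$, let $F_i(t)=\{1\}$ if the $i$-th binary digit of $t$ is one, and let $F_i(t)=\emptyset$ otherwise. Apply Theorem 1, or Theorem 2 with a common $\omega$, to each $F_i$. The intersection of the $N$ compact sets has measure greater than $1-2^{-N}$. It therefore meets the interior of every dyadic interval of length $2^{-N}$, and these intervals give all $2^N$ subsets. ∎

## 6. Discussions and Conclusion

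For $0<q<1$, descent and a fixed small dimension do not force the basins of the GIP to be simple. Four features of our statements cannot be removed.

- **Non-convexity.** For $q\ge1$ and invertible $A$, the cost is strictly convex and has only one local minimizer.
- **Nonzero correlation.** If the columns are exactly orthogonal, then $|w_i^{k+1}|$ is a nondecreasing function of $|w_i^k|$ alone. Along the segment through $w^{LS}$, each feature then switches on at most once.
- **Approximation.** The basin of a sink is open, so an arbitrary measurable set cannot be matched exactly.
- **Long runs.** For rational $q$, a fixed number of iterations defines a semi-algebraic family, which has finite VC dimension (Goldberg and Jerrum, 1995). The number of iterations must therefore grow with the pattern.

Our examples are worst cases. Their columns have very different norms, and their parameters become extreme as the pattern is refined. They do not contradict the good behavior that Zhou and Cheng observed on random data. They show that an explanation of that behavior needs assumptions beyond small dimension and small correlation.

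Several questions remain open. First, the column scaling in Lemma 2 uses $q>0$, so we do not cover the $l_0$ version of the GIP, nor columns of equal norm. Second, the window in Theorem 2 shrinks with the pattern, and we do not know whether a fixed window is possible. Third, Theorem 1 prescribes the dependence on $d$ of the $n$ initial coordinates, not on all of them. Finally, we do not know the smallest number of features for which Theorem 1 holds.

## References

A. Y. Aravkin, J. V. Burke, and D. He. IRLS for sparse recovery revisited: Examples of failure and a remedy. arXiv:1910.07095, 2019.

M.-F. Balcan, M. Khodak, D. Sharma, and A. Talwalkar. Provably tuning the ElasticNet across instances. In *NeurIPS*, 2022.

C. J. Bishop and K. M. Pilgrim. Dynamical dessins are dense. *Revista Matemática Iberoamericana*, 31, 2015.

R. Chartrand and W. Yin. Iteratively reweighted algorithms for compressive sensing. In *ICASSP*, 2008.

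I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Communications on Pure and Applied Mathematics*, 63, 2010.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

I. F. Gorodnitsky and B. D. Rao. Sparse signal reconstruction from limited data using FOCUSS: A re-weighted minimum norm algorithm. *IEEE Transactions on Signal Processing*, 45, 1997.

C. Grebogi, S. W. McDonald, E. Ott, and J. A. Yorke. Final state sensitivity: An obstruction to predictability. *Physics Letters A*, 99, 1983.

R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 46, 2017.

K. A. Lindsey. Shapes of polynomial Julia sets. *Ergodic Theory and Dynamical Systems*, 35, 2015.

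J. Mairal and B. Yu. Complexity analysis of the lasso regularization path. In *ICML*, 2012.

J. Milnor. *Dynamics in One Complex Variable*. Princeton University Press, third edition, 2006.

P. Orponen. The computational power of discrete Hopfield nets with hidden units. *Neural Computation*, 8, 1996.

D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

J. Šíma and P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation*, 15, 2003.

D. Yarotsky. Elementary superexpressive activations. In *ICML*, 2021.

M. Yukawa and S. Amari. $L_p$-regularized least squares ($0<p<1$) and critical path. arXiv:1304.6591, 2013.

S. Zhang, Z. Shen, and H. Yang. Deep network approximation: Achieving arbitrary accuracy with fixed number of neurons. *Journal of Machine Learning Research*, 23, 2022.

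H. Zhou and Q. Cheng. Optimization transfer and projective scaling strategy for $l_p$ loss with convex penalizations. Manuscript, Southern Illinois University Carbondale.
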